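# Structural recursion modulo equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which equations can be added to a typed λ-calculus without endangering any definition by structural recursion, that is, any rewrite system satisfying the General Schema. We answer for the polymorphic λ-calculus with strictly positive data types, and for linear equations between data symbols of equal precedence.

The answer depends on how the arguments of recursive calls are compared. For a single first-order operation of arity at least two, lexicographic comparison tolerates no non-trivial equation. Multiset comparison tolerates exactly the equations that rearrange arguments, which excludes associativity. With componentwise comparison, for any finite family of operations, all higher-order definitions terminate modulo the equations if and only if the first-order projection rules do.

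## 1 Introduction

The General Schema [5] is a termination criterion for higher-order rewrite rules. It requires recursive calls to be made on structurally smaller arguments. The *status* of a symbol says whether its arguments are compared lexicographically or as a multiset. In [2], Blanqui proposed to extend the criterion to rewriting modulo linear equations with finite classes, such as associativity and commutativity (AC). The equations were to be checked by the same schema, and the conditions on rules were to stay as they are. He later reported an error in the proof and restated the result for rewriting with matching modulo [3, §6].

Neither statement holds in that form. Let $+$ be associative, treat it as a higher-order symbol with multiset status, and take the rule $(x+y)+z\to x+x$. All the conditions of [2] and [3] are met, but

$$(0+0)+(0+0)\;\sim\;((0+0)+0)+0\;\to\;(0+0)+(0+0).$$

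This raises the question of when equations and rules *can* be checked separately. Given a status, for which equations does every system satisfying the General Schema terminate? We obtain the following answers for linear equations.

- With the *product* status, which compares arguments componentwise, one first-order system decides the matter for all higher-order ones: the projections $f(\vec x)\to x_i$ (Theorem 2).
- For one operation of arity at least two, the lexicographic status admits only trivial equations, the multiset status admits only rearrangements of arguments, and the product status admits all equations (Theorem 10).

We work in the polymorphic λ-calculus, without the dependent types and type-level rules of [2]. Each equation must stay within one class of the precedence, as in all the admissible examples of [2].

The closest earlier work is [4, §5]. It gives a sufficient criterion in the simply typed case, where the ordering on calls is subject to conditions involving the equations. At first order, it is classical that the recursive path ordering conflicts with associativity [1]. Path orderings have been designed for AC [14] and for permutations of arguments [10]. The product status is known from implicit complexity [6]. We know of no earlier characterization of the admissible equations.

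## 2 The calculus

Types and terms are given by

$$T ::= \alpha \mid T\Rightarrow T\mid \forall\alpha.T\mid C(\vec T),\qquad t ::= x\mid \lambda x.t\mid t\,t\mid f(\vec t).$$

There are countably many variables and symbols. The type constructors $C$ carry a well-founded ordering. Every symbol has a closed declaration $f:\forall\vec\alpha.\,\vec T\to U$. Typing is that of System F à la Curry, extended as follows: $f(\vec t)$ has type $U\theta$ if each $t_i$ has type $T_i\theta$. A term is *algebraic* if it is built from variables and symbols only.

We call $f$ a *data symbol of $C$* if $U=C(\vec\alpha)$ and each argument is of one of two kinds:

- a *parameter*: only constructors smaller than $C$ occur in $T_i$;
- a *recursive* argument: $T_i=V_1\Rightarrow\dots\Rightarrow V_m\Rightarrow C(\vec\alpha)$ with $m\ge0$, and only constructors smaller than $C$ occur in $\vec V$.

Data symbols may be defined by rules. Examples are $s:nat\to nat$, $\;+:nat,nat\to nat$ and $lim:(nat\Rightarrow ord)\to ord$.

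A *rule* is a pair $f(\vec l)\to r$ with $\vec l$ algebraic and $\mathrm{FV}(r)\subseteq\mathrm{FV}(\vec l)$. It need not be linear, and $r$ is an arbitrary term.

We fix a *precedence*: a quasi-ordering on symbols whose strict part is well founded and whose classes, called *blocks*, are finite. The symbols of a block have the same type variables $\vec\alpha$. Each block has a status: lex, mul or prod.

## 3 Rewriting modulo

A block $F$ is *algebraic* if its symbols are data symbols of one constructor $C$, and all their recursive arguments have type exactly $C(\vec\alpha)$. An *$F$-term* is a well-typed algebraic term of type $C(\vec\alpha)$ over $F$, with symbols taken at their declared types. Its parameter positions therefore hold variables.

A *linear equation over $F$* is a pair of non-variable $F$-terms that have the same typed variables, each occurring once on each side. Here are examples over the blocks $\{+\}$, $\{add\}$ and $\{+,-\}$, where $add:\forall\alpha.\,\alpha,bag(\alpha)\to bag(\alpha)$:

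$$\begin{aligned}
x+(y+z)&=(x+y)+z\\
add(x,add(y,S))&=add(y,add(x,S))\\
-(x+y)&=(-x)+(-y).
\end{aligned}$$

On an arbitrary block, we also consider *permutations*. These are equations $f(x_1,\dots,x_n)=f(x_{\pi1},\dots,x_{\pi n})$ where $\pi$ respects the declared types.

Let $\mathcal E$ be a set of equations of these two kinds, and let $\sim$ be the congruence generated by their instances. Given a set $\mathcal R$ of rules, we study

$$\blacktriangleright\;=\;\sim(\to_\beta\cup\to_{\mathcal R})\sim .$$

It contains the relation $\to_\beta\cup\sim\to_{\mathcal R}$ of [2]. A *reduct* of $t$ is a term $u$ with $t\blacktriangleright u$. Both $\sim$ and $\blacktriangleright$ are stable by context and substitution. Equivalent terms are either the same variable, or abstractions with equivalent bodies, or applications with equivalent parts, or headed by symbols of the same block.

For an algebraic block $F$, let

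$$\Pi_F=\{\,f(\vec x)\to x_i\mid f\in F,\ i\text{ a recursive position of }f\,\}.$$

We say that $F$ *passes the projection test* if $\sim\to_{\Pi_F}$ terminates on $F$-terms.

The test is passed whenever the equations preserve the number of symbols, as AC and the equation on $add$ do. It is also passed by $\{+,-\}$ with AC and the third equation above: interpret $x+y$ by $xy$ and $-x$ by $x^2$ on the integers $\geq2$. It fails for $f(f(x))=f(g(f(x)))$, although the classes of this theory are finite.

## 4 Conditions of strong normalization

We use a polymorphic version of the computability closure [3,5]. Fix a rule $f(\vec l)\to r$ with $f:\forall\vec\alpha.\,\vec T\to U$. In a judgment $\Delta\vdash_c t:V$, the environment $\Delta$ declares variables that do not occur in $\vec l$. Judgments are derived by the rules of System F, never generalizing over $\vec\alpha$, together with the following rules.

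- **(arg)** $\Delta\vdash_c l_i:T_i$.
- **(acc)** Let $k:\forall\vec\gamma.\,\vec T'\to C(\vec\gamma)$ be a data symbol. If $\Delta\vdash_c k(\vec t):C(\vec W)$, then $\Delta\vdash_c t_j:T'_j\{\vec\gamma\mapsto\vec W\}$.
- **(red)** If $\Delta\vdash_c t:V$, and $t\sim t'$ or $t\blacktriangleright t'$, then $\Delta\vdash_c t':V$.
- **(symb$^<$)** The typing rule for a symbol smaller than $f$.
- **(symb$^=$)** Let $g:\forall\vec\alpha.\,\vec T'\to U'$ be in the block of $f$. If $\Delta\vdash_c u_j:T'_j$ for all $j$, and $\vec l\succ_{stat}\vec u$, then $\Delta\vdash_c g(\vec u):U'$.

In the last rule, two arguments are compared only if they have the same declared type. At a type $T$, the relation $\succ$ is the transitive closure of two kinds of steps:

- a reduction $t\blacktriangleright u$;
- if $T=C(\vec W)$, a *descent* from $k(\vec t)$ to $t_j\,\vec v$. Here $j$ is a recursive position of a data symbol $k$ of $C$, and $\vec v$ are terms having the required types in $\Delta\vdash_c$.

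For lex and mul, $\succ_{stat}$ is the lexicographic or multiset extension of $\succ$. For prod, we require that $g=f$, that $l_i=u_i$ or $l_i\succ u_i$ for every $i$, and that $l_i\succ u_i$ for some $i$.

**Definition 1 (General Schema).** $\mathcal R$ satisfies the General Schema if $\vdash_c r:U$ holds for each of its rules $f(\vec l)\to r$.

The following rules satisfy it with product status for $+$, $\times$, $\wedge$ and $union$. Here $all:(nat\Rightarrow form)\to form$.

$$\begin{aligned}
x+s(y)&\to s(x+y)\\
x\times(y+z)&\to x\times y+x\times z\\
all(P)\wedge y&\to all(\lambda n.\,P\,n\wedge y)\\
union(add(x,S),S')&\to add(x,union(S,S'))\\
map(G,union(S,S'))&\to union(map(G,S),map(G,S')).
\end{aligned}$$

It is not enough to check that calls decrease modulo the equations. A rule may rewrite part of a sum, and its result then becomes an argument of later calls. Consider

$$x+0\to c(x,x),\qquad c(x,y)+z\to x+y.$$

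The only call replaces the summands $c(x,y)$ and $z$ by the smaller terms $x$ and $y$. Yet for $K=0+0$ we have $K+K\sim(K+0)+0\to c(K,K)+0\to K+K$. The product status rejects the second rule. Our main result is that this restriction suffices for all equations that pass the projection test.

**Theorem 2 (Strong normalization).** *Assume that:*

- *blocks of status lex carry no equation;*
- *blocks of status mul carry only permutations;*
- *every block of status prod is algebraic and carries an arbitrary set of linear equations over it.*

*Then the following are equivalent.*

1. *For every $\mathcal R$ satisfying the General Schema, $\blacktriangleright$ is strongly normalizing on typable terms.*
2. *Every block of status prod passes the projection test.*

That (1) implies (2) is immediate: $\Pi_F$ satisfies the General Schema by (arg), and $F$-terms are typable. The converse is proved in Section 5. In particular, the five rules above terminate together with β, modulo AC for $+,\times,\wedge,union$ and the equation on $add$.

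Linearity cannot simply be dropped. If $f$ has three parameters and no recursive argument, then $f(x,x,y)=f(x,y,y)$ passes the test vacuously. But $a\to_\beta b$ gives $f(a,a,b)\to_\beta f(a,b,b)\sim f(a,a,b)$.

The theorem also has a first-order consequence. Suppose that all declarations have the form $N,\dots,N\to N$. On algebraic terms, let $s=f(\vec s)>_{rpo}t$ if one of the following holds:

- $s_i\ge_{rpo}t$ for some $i$;
- $t=g(\vec t)$ with $s>_{rpo}t_j$ for all $j$, and either $g$ is smaller than $f$, or $g$ is in the block of $f$ and $\vec s\,(>_{rpo})_{stat}\,\vec t$ (with $g=f$ for prod).

**Corollary 3.** *Whatever the equations, the set of all rules $s\to t$ with $s>_{rpo}t$ satisfies the General Schema. Hence, under the assumptions and condition (2) of Theorem 2, $\sim\,>_{rpo}\,\sim$ is well founded.*

*Proof.* As in [3], we use induction on the derivation of $s>_{rpo}t$. The first clause is handled by (arg) and (red), and the second by (symb$^<$) or (symb$^=$). In the last case, each comparison $s_i>_{rpo}t_j$ is a rule, hence a $\succ$-step. ∎

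## 5 Strong normalization proof

We use Girard's candidates [8] and interpret data types by least fixpoints, following Mendler [13]. Two things are added. First, the interpretation may exclude some terms. Symbols that are low in the precedence remain computable under such exclusions, and this limits what a right-hand side can produce. Second, terms are measured by sizes, in the spirit of sized types [9], but our sizes are trees modulo the equations.

A term is *neutral* if it is neither an abstraction nor headed by a data symbol. A *candidate* is a set of strongly normalizing terms that is closed under $\sim$ and $\blacktriangleright$, and that contains every neutral term all of whose reducts it contains.

The usual arguments apply, because $\sim$ respects abstractions and applications. Candidates contain the variables. They are closed under non-empty intersections and under $X\Rightarrow Y=\{t\mid \forall u\in X,\ t\,u\in Y\}$. If $t\{x\mapsto u\}\in Y$ for all $u\in X$, then $\lambda x.t\in X\Rightarrow Y$.

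A *ban* $Z$ assigns to each constructor $C$ and each tuple $\vec X$ of candidates a set $Z(C,\vec X)$ of terms. This set is closed under $\sim$, and its elements are headed by data symbols.

Given $Z$ and an assignment of candidates to type variables, we define an interpretation $[\![T]\!]_Z$, whose elements we call *computable*. Arrows and quantifiers are interpreted as usual. The type $C(\vec W)$ is interpreted by $I_Z(C,\vec X)$, where $X_i=[\![W_i]\!]_Z$. These sets are defined by induction on $C$, as follows.

Assign $\vec X$ to the type variables of the data symbols of $C$. The *successors* of a term $t$ are:

- its reducts;
- the terms $t_j\,\vec v$ such that $t\sim k(\vec t)$ for a data symbol $k$ of $C$, the position $j$ is recursive, and $\vec v$ are computable of the required types.

Let $\Phi(Y)$ be the set of terms $t\notin Z(C,\vec X)$ such that:

- all successors of $t$ belong to $Y$;
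- whenever $t\sim k(\vec t)$ for a data symbol $k$ of $C$, the parameters among $\vec t$ are computable.

The operator $\Phi$ is monotone, and $I_Z(C,\vec X)$ is its least fixpoint. It is the union of the stages $Y_0=\emptyset$ and $Y_{a+1}=\Phi(Y_a)$, with unions at limits, and it is reached at a countable stage. It is a candidate, because reducts lie in earlier stages, all the conditions are invariant under $\sim$, and neutral terms are never banned.

The *rank* of $t\in I_Z(C,\vec X)$ is the least $a$ such that $t\in Y_{a+1}$. At a type not headed by a constructor, the successors of a term are just its reducts, and its rank is its ordinal height for $\blacktriangleright$. In both cases the rank is countable and invariant under $\sim$, and successors are computable and have smaller rank.

If only constructors smaller than $C$ occur in a type, then its interpretation, successors and ranks do not depend on the sets $Z(C,\cdot)$.

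A symbol $f:\forall\vec\alpha.\,\vec T\to U$ is *$Z$-computable* if, for every assignment of $\vec\alpha$, we have $f(\vec t)\in[\![U]\!]_Z$ whenever $t_i\in[\![T_i]\!]_Z$ for all $i$.

**Lemma 4 (Correctness of the closure).** *Let $f(\vec l)\to r$ be a rule with $\vdash_c r:U$. Fix a ban $Z$, an assignment of $\vec\alpha$ and a substitution $\sigma$. Assume that:*

- *the symbols smaller than $f$ are $Z$-computable;*
- *$l_i\sigma\in[\![T_i]\!]_Z$ for all $i$;*
- *$g(\vec u)$ is computable whenever $g$ is in the block of $f$ (with $g=f$ for prod), $\vec u$ are computable, and $\vec u$ is below $\vec l\sigma$ in the status extension of the iterated successor relation.*

*Then $r\sigma\in[\![U]\!]_Z$.*

*Proof.* We show by induction on $\Delta\vdash_c t:V$ that $t\tau\in[\![V]\!]_Z$. This is shown for every extension of the assignment, and for every $\tau$ that agrees with $\sigma$ on $\mathrm{FV}(\vec l)$ and is computable on $\Delta$.

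The rules of System F are treated as usual. The rules (arg) and (symb$^<$) are covered by the assumptions. For (acc), use the definition of $\Phi$. For (red), use the closure of candidates under $\sim$ and $\blacktriangleright$. For (symb$^=$), the induction hypothesis makes $\vec u\tau$ computable, as well as the instances of the terms $\vec v$ used in descents. So $\tau$ turns each $\succ$-step into a successor step, and the third assumption applies. ∎

A ban *spares* $f$ if no banned term is headed by a symbol smaller than or equivalent to $f$. From now on, the assumptions and condition (2) of Theorem 2 hold, and $\mathcal R$ satisfies the General Schema.

**Proposition 5 (Computability of symbols).** *If $Z$ spares $f$, then $f$ is $Z$-computable.*

Theorem 2 follows by taking the empty ban: every symbol is then computable, so every typable term is computable, by induction on typing.

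We prove the proposition by induction on the precedence, for all bans at once. So we fix a block $F$ and assume the proposition for all smaller symbols. We also fix a ban $Z$ that spares the symbols of $F$, and candidates $\vec X$ for $\vec\alpha$.

**Lemma 6.** *If $F$ has status lex or mul, its symbols are $Z$-computable.*

*Proof.* Let $t=f(\vec t)$ with $f\in F$ and $\vec t$ computable. We use induction on the ranks of $\vec t$, compared according to the status.

A term equivalent to $t$ has the form $f(\vec u)$, where $\vec u$ is equivalent to $\vec t$ up to a permutation that respects types. This permutation is trivial for lex. So $\vec u$ are computable and have the same measure.

A step inside some $u_i$ decreases the measure, so its result is computable. A step at the root has a computable result by Lemma 4, whose third assumption is given by the induction hypothesis. Thus all reducts of $t$ are computable. If $f$ is not a data symbol, then $t$ is neutral and we are done. Otherwise, $t$ is not banned and meets the other conditions in the definition of $\Phi$. ∎

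Assume now that $F$ has status prod and consists of data symbols of $C$. We need a measure in which the result of a rule lies below the redex but above all its recursive calls, however long that result takes to evaluate. For this we mark the measure of the redex with an ordinal. The device resembles the stars of iterative path orders [11].

**Definition 7 (Shapes and sizes).** A *shape* is an $F$-term whose variables have been replaced by countable ordinals, called *leaves*. A leaf is *main* if it is not at a parameter position. A *size* $q$ is a shape $q^\circ$ in which some occurrences of symbols carry a countable ordinal, called a *mark*.

The equations act on shapes. Let $\sqsupset$ be the transitive closure, modulo $\sim$, of the following steps, which may be performed at any position:

- apply a rule of $\Pi_F$;
- replace a main leaf $a$ by a shape whose main leaves are all smaller than $a$;
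- decrease a parameter leaf.

*The relation $\sqsupset$ is well founded.* Compare lexicographically the multiset of main leaves and the multiset of parameter leaves. By linearity, equations preserve this pair. Projections do not increase it, and the other steps decrease it. So an infinite chain would end with projections and equations only, contradicting the projection test.

*Each $\sim$-class of shapes is finite.* All its members have the same leaves. They are therefore trees over a finite ranked alphabet, if we count a symbol together with its parameter leaves as one letter. By Kruskal's theorem [12], an infinite set of such trees contains two distinct members $p,p'$ with $p$ homeomorphically embedded in $p'$. This means $p'\to_{\Pi_F}^+p$. Together with $p\sim p'$, it contradicts well-foundedness.

Let $h(p)$ be the largest number of symbol occurrences in a shape equivalent to $p$. Then $h$ is invariant under $\sim$, and $h(f(\vec p))>h(p_i)$ at each recursive position $i$.

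The *level* of a marked occurrence in a size is the value of $h$ on the shape rooted at that occurrence. Let $n_k(q)$ be the number of marks of level $k$ in $q$, and let $m_k(q)$ be their natural (Hessenberg) sum. The *profile* of $q$ is the sequence

$$(-n_1(q),\ m_1(q),\ -n_2(q),\ m_2(q),\ \dots).$$

We write $q>q'$ if $q^\circ\sqsupset q'^\circ$, or if $q^\circ\sim q'^\circ$ and the profile of $q$ is lexicographically greater than that of $q'$. We write $q\approx q'$ if the shapes are equivalent and the profiles are equal, and $\ge$ for the union of $>$ and $\approx$.

The notation $f(\vec q)$ always denotes a size with an unmarked root. It has sizes at the recursive positions and ordinals at the parameter positions.

**Lemma 8.**

1. *The ordering $>$ is well founded and compatible with $\approx$.*
2. *The size $f(\vec q)$ respects $\approx$ and is strictly increasing in each $q_i$. Moreover, $f(\vec q)>q_i$ for each recursive $i$.*
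3. *If $l=r$ is an equation over $F$, and $\nu$ assigns sizes to its main variables and ordinals to its parameters, then $l\nu\approx r\nu$.*
4. *Let $p=f(\vec q)$, and let $p^a$ be $p$ with the mark $a$ on its root. Then $p>p^a>p^b$ for $a>b$. Moreover, $p^a>g(\vec q\,')$ whenever $p>g(\vec q\,')$.*

*Proof.* (1) Compatibility is clear. In a descending chain, the class of the shape is eventually constant. Let $H$ be the value of $h$ on this class. There are at most $H$ marks, all of level at most $H$. The profiles therefore range over a finite lexicographic product of well-orders.

(2) The relations $\sqsupset$ and $\sim$ are closed under contexts. The profile of $f(\vec q)$ is the componentwise sum of the profiles of its recursive arguments. Integer addition and natural sum are strictly monotone. The last claim follows by a projection.

(3) The shapes are equivalent. By linearity, both sides contain the same marks at the same levels.

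(4) Let $k=h(p^\circ)$. The size $p$ has no mark of level $k$ or more. Marking its root changes only the two entries of level $k$, from $(0,0)$ to $(-1,a)$. This gives the first claim.

Now let $p>p'=g(\vec q\,')$. If $p^\circ\sqsupset p'^\circ$, then $p^a>p'$. Otherwise the shapes are equivalent, so $p'$ has no mark of level $k$ or more either. The profiles of $p$ and $p'$ thus first differ at a level below $k$, where $p^a$ agrees with $p$. ∎

**Lemma 9.** *If $F$ has status prod, its symbols are $Z$-computable.*

*Proof.* Let $I=I_Z(C,\vec X)$, with stages $Y_a$. We define sets $S_q\subseteq I$ by induction on the size $q$, writing $S_{<q}$ for $\bigcup_{q'<q}S_{q'}$.

Say that $\vec q$ *bounds* the arguments of $f(\vec t)$ if $t_i\in S_{q_i}$ at each recursive position, and $t_i$ is computable of rank at most $q_i$ at each parameter position. Let $B_q$ be the set of terms $f(\vec t)$ with $f\in F$ whose arguments are bounded by some $\vec q$ such that $f(\vec q)\le q$. A term $t\in I$ belongs to $S_q$ if:

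- $t$ is headed by a symbol of $F$ and $t\in B_q$; or
- $t$ is not headed by a symbol of $F$ and all its successors belong to $S_{<q}$.

This is well defined by Lemma 8(2), and $S_q$ increases with $q$.

We first check that $Y_a\subseteq S_a$, where $a$ is read as a leaf. We use induction on $a$, the cases of zero and limits being clear. Let $t\in Y_{a+1}$. Its successors lie in $Y_a\subseteq S_a$, which settles the case where its head is not in $F$. If $t=f(\vec t)$ with $f\in F$, bound its recursive arguments by $a$ and its parameters by their ranks. The resulting size $f(\vec q)$ is below the leaf $a+1$.

So every tuple of computable arguments has a bound, and the lemma follows from (a) below. We prove the following statements together, by induction on $q$:

- **(a)** $B_q\subseteq I$, and hence $B_q\subseteq S_q$;
- **(b)** $S_q$ is closed under $\sim$;
- **(c)** every successor of an element of $S_q$ belongs to $S_{<q}$.

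For terms not headed by a symbol of $F$, (b) and (c) hold by definition, since equivalent terms have the same successors. It remains to study $B_q$.

*Step 1: $B_q$ is closed under $\sim$.* An equation applied inside an argument preserves its bound, by (b) for smaller sizes or by invariance of ranks.

Suppose that an equation $l=r$ is applied, in either direction, at the root of $l\sigma\in B_q$. Unfold the definition of the sets $S$ along $l$. Since $l$ is linear, we obtain an assignment $\nu$ such that $x\nu$ bounds $x\sigma$ for each variable $x$, and $l\nu\le q$. By Lemma 8(3), $r\nu\le q$.

Every proper subterm $r'$ of $r$ at a recursive position satisfies $r'\nu<q$. By induction on $r'$, using (a) for smaller sizes, we get $r'\sigma\in S_{r'\nu}$. Hence $r\sigma\in B_q$.

For Steps 2 and 3, let $t=f(\vec t)\in B_q$ have its arguments bounded by $\vec q$, with $p=f(\vec q)\le q$. Statements (a), (b) and (c) hold for all sizes below $p$.

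*Step 2: there is a ban $Z'$ that spares all symbols below $F$ and satisfies $I_{Z'}(C,\vec X)=S_{<p}$.* Obtain $Z'$ by adding to $Z(C,\vec X)$ all terms that are headed by a symbol of $F$ and do not belong to $S_{<p}$. By (b), this set is closed under $\sim$. So $Z'$ is a ban, and it spares the symbols below $F$.

Let $I'=I_{Z'}(C,\vec X)$, with stages $Y'_a$. Successors and parameter conditions are the same for $Z'$ as for $Z$, so $I'\subseteq I$.

We show that $S_{p'}\subseteq I'$ by induction on $p'<p$. An element of $S_{p'}$ belongs to $I$ and is not newly banned. By (c), its successors lie in $S_{<p'}\subseteq I'$. So it belongs to $I'$.

Conversely, we show that $Y'_a\subseteq S_{p^a}$ by induction on $a$. The cases of zero and limits are clear. Let $u\in Y'_{a+1}$.

- If $u$ is headed by $g\in F$, then $u\in S_{<p}$, because $u$ is not banned. So its arguments have a bound $\vec q\,'$ with $g(\vec q\,')<p$. By Lemma 8(4), $g(\vec q\,')<p^{a+1}$, and so $u\in S_{p^{a+1}}$.
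- Otherwise, the successors of $u$ lie in $Y'_a\subseteq S_{p^a}$. Since $p^a<p^{a+1}$, again $u\in S_{p^{a+1}}$.

As $p^a<p$ for every $a$, we get $I'\subseteq S_{<p}$.

*Step 3: if $t\to_\beta t'$ or $t\to_{\mathcal R}t'$, then $t'\in S_{<p}$.* We start with an observation. Let $\vec u$ be obtained from $\vec t$ by replacing one or more arguments by iterated successors. By (c), or by the decrease of ranks, each replaced argument has a strictly smaller bound. Lemma 8(2) and (a) then give

$$f(\vec u)\in S_{<p}.\tag{$*$}$$

This covers a step inside an argument.

For a step at the root, we have $t=f(\vec l)\sigma$ and $t'=r\sigma$. We apply Lemma 4 *with the ban $Z'$*, and check its three assumptions.

- The symbols below $F$ are $Z'$-computable, by the induction hypothesis on the precedence.
- The recursive arguments of $t$ lie in $S_{<p}=I'$. Its parameters remain computable under $Z'$.
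- The recursive calls lie in $S_{<p}=I'$, by $(*)$.

Therefore $r\sigma\in I'=S_{<p}$.

*Step 4: conclusion.* Let $t\in B_q$. By Step 1, every term equivalent to $t$ belongs to $B_q$. Its parameters are therefore computable, and its recursive arguments lie in $S_{<q}$. By Step 3 and (b) for smaller sizes, every reduct of $t$ lies in $S_{<q}$ too. This proves (c).

Since $Z$ spares the symbols of $F$, the term $t$ is not banned. Hence $t\in\Phi(I)=I$, which proves (a). Finally, (b) follows from (a) and Step 1. ∎

This completes the proofs of Proposition 5 and Theorem 2.

## 6 The other statuses

We now show that the lexicographic and multiset statuses cannot do much better than Theorem 2 allows.

Let $f:N,\dots,N\to N$ have arity $n\ge2$ and be alone in its block. Assume that the signature also contains $c:N,N\to N$ and $0:N$, both of status lex, with $f>c>0$. All other blocks have status lex or mul.

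Let $\mathcal E$ consist of linear equations over $\{f\}$. We say that $\mathcal E$ is *compatible* with a status if, when $f$ has this status, $\blacktriangleright$ is strongly normalizing on typable terms for every $\mathcal R$ satisfying the General Schema. We write $l\equiv r$ if $l$ and $r$ are equal up to permuting the arguments of $f$ at any positions.

**Theorem 10.**

1. *$\mathcal E$ is compatible with lex if and only if the two sides of each equation are identical.*
2. *$\mathcal E$ is compatible with mul if and only if $l\equiv r$ for each equation $l=r$.*
3. *$\mathcal E$ is always compatible with prod.*

*Proof.* (3) A term over $\{f\}$ with $k$ symbols has $(n-1)k+1$ variable occurrences. So linear equations preserve the number of symbols, and Theorem 2 applies.

(1) Trivial equations are covered by Theorem 2. Suppose that $l$ and $r$ differ, and let $\sigma$ map their variables to distinct ground terms over $\{c,0\}$. Then $l\sigma\ne r\sigma$. The lexicographic path ordering for a total precedence is total on ground terms [7], so we may assume that $l\sigma>_{rpo}r\sigma$. The system of Corollary 3 over $\{f,c,0\}$ then has the cycle $l\sigma\to r\sigma\sim l\sigma$.

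(2) Suppose that $l\equiv r$ for every equation. Replacing $\mathcal E$ by all the permutations of $f$ enlarges $\sim$, $\blacktriangleright$ and the closure. Theorem 2 then applies.

Conversely, let $l=r$ be an equation with $l\not\equiv r$. Consider the ground rules over $\{f,c,0\}$ of the following forms:

- **(A)** $f(\vec s)\to c(s_i,s_i)$;
- **(B)** $f(\vec s)\to c(f(\vec u),s_i)$, where $\vec s$ is greater than $\vec u$ in the multiset extension of the strict subterm ordering.

They satisfy the General Schema, using descents only. Up to exchanging $l$ and $r$, we find $\sigma$ such that $l\sigma$ rewrites in one or more steps to a term containing $r\sigma$. Since $r\sigma\sim l\sigma$, this yields an infinite sequence, which uses only finitely many rules.

Given a finite set $W$ of ground terms, say that $t$ *stores* $u$ if $u$ and all the elements of $W$ are strict subterms of $t$. We use the following fact.

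**(L)** Suppose that $s$ rewrites to a term $t$ storing $u$. Let $u'$ be headed by $f$, with $u$ as one argument and elements of $W$ as the others. Then every ground term $f(\dots,s,\dots)$ rewrites to a term storing $u'$.

Indeed, it rewrites to $f(\dots,t,\dots)$, and then to $c(u',t)$ by (B).

The *side terms* of a position of $r$ are the arguments that branch off the path from the root to that position. There are two cases.

*Case 1: some variable $x$ has depth $d$ in $l$ and depth $e<d$ in $r$.* Let $\sigma$ map the other variables to $0$. Let $W$ consist of the instances of the side terms of $x$ in $r$. Let $x\sigma$ be a ground term containing all the elements of $W$.

By (A), the parent of $x$ in $l\sigma$ rewrites to $c(x\sigma,x\sigma)$, which stores $x\sigma$. This parent has $d-1\ge e$ proper ancestors. Applying (L) to the nearest $e$ of them produces a term storing $r\sigma$.

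*Case 2: every variable has the same depth in $l$ and in $r$.* Let $l'$ be a minimal subterm of $l$ that is not $\equiv$-equivalent to any subterm of $r$. It exists because $l\not\equiv r$ and every proper subterm of $r$ misses a variable. It is not a variable, so $l'=f(A_1,\dots,A_n)$. Let $d$ be its depth.

By minimality, each $A_j$ satisfies $A_j\equiv A'_j$ for a subterm $A'_j$ of $r$. Since depths of variables agree, every $A'_j$ occurs at depth $d+1$. Let $r'$ be the parent of $A'_1$. As $r'\not\equiv l'$, some $A'_j$ with $j\neq1$ is not an argument of $r'$. Then $r'$ contains no variable of $A_j$. Choose a variable $y$ of $A_j$, and define $\sigma$ in three rounds.

- Map to $0$ every variable other than $y$ that does not occur in $A_1$.
- Map $y$ to a ground term that strictly contains the instances of the arguments of $r'$ other than $A'_1$. These instances are already determined.
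- Let $W$ consist of the instances of the side terms of $r'$ in $r$, which are now determined too. Let $w$ be a ground term containing all of them, and let $D$ be the height of $A_1$. Map each variable of depth $e$ in $A_1$ to the complete $f$-tree of height $D-e$ with leaves $w$.

Both $A_1\sigma$ and $A'_1\sigma$ are the complete tree of height $D$. The other arguments of $r'\sigma$ are strict subterms of $A_j\sigma$. By (B), $l'\sigma\to c(r'\sigma,A_1\sigma)$, and this term stores $r'\sigma$. Applying (L) $d$ times produces a term storing $r\sigma$. ∎

For AC, one may still hope to accept some multiset calls individually. Consider a left-linear rule $s+t\to u+v$, where $s$ and $t$ are built from variables and first-order symbols on $N$ smaller than $+$. Suppose that the call decreases in the multiset extension of the subterm ordering. Then either it decreases componentwise, up to commutativity, or $u$ and $v$ are strict subterms of the same argument. Calls of the second kind are unsafe as soon as $u$ and $v$ both contain variables.

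**Proposition 11.** *For such a rule, suppose that $u$ and $v$ are non-ground strict subterms of $s$, and let $0$ be a constant smaller than $+$. One can add four rules, which satisfy the General Schema and have no $+$ in their right-hand sides, so that the system does not terminate modulo AC.*

*Proof.* Write $w[z]$ for $w$ with all its variables replaced by $z$. Choose variables $x_u$ of $u$ and $x_v$ of $v$, and add the rules

$$x+0\to s[x],\qquad x+0\to t[x],\qquad u+0\to x_u,\qquad v+0\to x_v.$$

Let $K$ be a sum of five zeros. Modulo AC,

$$\begin{aligned}
K+K\;&\sim\;(K+0)+(0+0)+0+0\\
&\blacktriangleright^+\;s[K]+t[0]+0+0\\
&\blacktriangleright\;(u[K]+0)+(v[K]+0)\\
&\blacktriangleright^+\;K+K.\qquad∎
\end{aligned}$$

## 7 Conclusion

Equations and rules can be checked separately, as [2] intended, provided that recursion on the symbols subject to equations is componentwise. For linear equations within an algebraic block, the exact condition is then that the projection rules terminate modulo the equations. This condition does not mention λ-terms or the rules, and by Kruskal's theorem it implies that the classes of $F$-terms are finite. With the two traditional statuses, a single operation admits nothing beyond rearrangements of its arguments.

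We have not treated dependent types, type-level rules, confluence, or equations whose symbols lie in different blocks. The last case requires a new idea, since our proof relies on the equations of a block being blind to the symbols below it.
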